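# A bouncing ball method for nonsmooth convex optimization in linear storage

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized method is described for minimizing a convex, $G$-Lipschitz function $f$ over a ball of radius $R$ in $\mathbb{R}^n$. No smoothness is assumed. The method follows a particle bouncing on the graph of $f$, and stores only $O(n)$ numbers of logarithmic length. With high probability it reaches accuracy $\epsilon$ after $\tilde O(\sqrt n\,GR/\epsilon)$ evaluations of $f$ and a subgradient, or after $\tilde O(n^{3/2}GR/\epsilon)$ evaluations of $f$ alone. The subgradient method and its random search analogue use the same storage, but their bounds are quadratic in $GR/\epsilon$. Both bounds are improved once $GR/\epsilon$ exceeds $\sqrt n$ by a polylogarithmic factor. Up to that factor, this is the whole range in which the subgradient bound can be improved by any method. Extensions are given to convex functions taking the value $+\infty$, and to approximate stationarity for Lipschitz weakly convex functions.

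**keywords:** derivative free, Hooke and Jeeves, limited memory, momentum, nonsmooth, oracle complexity, uphill steps.

## 1 Introduction

We consider the problem

$$\min_x f(x)\ \text{ subject to }\ \|x-x_0\|\le R,\quad x\in\mathbb{R}^n, \tag{1}$$

where $f$ is convex and $G$-Lipschitz on the ball, and $G$ and $R$ are known. Norms are Euclidean. A point whose value is within $\epsilon\le GR/2$ of the minimum $f_*$ is required, with failure probability at most $\beta\le 1/2$. We write

$$L=\log\frac{nGR}{\epsilon\beta},$$

and $\tilde O$ hides powers of $L$.

**Definition 1. (Linear storage method).** *A value call returns $f(x)$. A first order call also returns a subgradient at $x$ of norm at most $G$. Answers need only be correct to $O(L)$ binary places, in units where $G=R=1$. A linear storage method is one which uses such calls, fresh random bits, and $O(nL)$ bits of memory.*

Robertson, Price and Reale [16] proposed treating the Hooke and Jeeves algorithm [12] as a rolling ball, following Snyman's dynamic method [18]. They permit uphill steps beneath a sinking lid, in the hope that momentum will carry the iterates along nonsmooth valleys. Their nonsmooth convergence proof rests on a separate random search, and their experiments show almost no gain from the uphill steps. This leaves a basic question. Can a method that remembers little more than a position and a velocity gain anything from momentum when $f$ is nonsmooth?

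Existing theory suggests that it cannot. The subgradient method has linear storage and makes $O((GR/\epsilon)^2)$ first order calls. Its random search analogue makes $O(n(GR/\epsilon)^2)$ value calls [17]. Cutting plane methods need only $\tilde O(n)$ first order calls or $\tilde O(n^2)$ value calls [13], but they store a matrix. Woodworth and Srebro [20] asked what lies between these extremes.

Limited memory is now known to cost extra calls [5, 14]. The recursive cutting plane method of Blanchard, Zhang and Jaillet [2] improves on the subgradient method at linear storage, but only when $\epsilon/(GR)$ is exponentially small in $n$. For the related problem of finding a point in a convex set from a separation oracle, Blanchard [1] proved that the exponent two is essentially optimal at linear storage and polynomially small accuracy, even for randomized methods.

In this paper we show that for minimization the exponent can be halved. Theorem 10 gives a linear storage method for (1) which uses

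$$O\!\left(\sqrt n\,\frac{GR}{\epsilon}L^2\right)\text{ first order calls,}\qquad\text{or}\qquad O\!\left(\sqrt n\,\frac{GR}{\epsilon}L(n+L)\right)\text{ value calls.}$$

To our knowledge this is the first improvement on the subgradient method at linear storage when $GR/\epsilon$ is polynomial in $n$. Together with [1], it shows that convex minimization is polynomially easier than convex feasibility at linear storage.

Several ingredients are borrowed. Restarted frictionless motion is known to be accelerated on smooth convex functions [9, 19], and our descent argument, which uses the classical virial identity, is in that spirit. Billiards have been used to sample convex bodies [11], and Eberle and Lörler [7] prove a square root gain in relaxation time for reflected motion in continuous time. Our rebound rule is a thermal wall from kinetic theory [4]. Averaging second differences to validate a finite difference gradient follows [13]. The new step is to use the thermal wall to control both the energy and the number of impacts. This needs no smoothness and no mixing estimate.

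Section 2 states the algorithm. Sections 3–5 analyze its exploratory phase, lid and pattern move. The complexity results are proved in Section 6, and are followed by a discussion and concluding remarks.

## 2 The Algorithm

The algorithm keeps the outline of the local phase in [16], but changes each component. The ball flies above the graph of $f$ under gravity, and a pattern move covers one whole flight. The exploratory phase measures the slope at the point of impact. The ball then keeps its tangential velocity and receives a small random normal velocity. After a fixed number of bounces it is restarted from the best point found, under a lower lid.

The motion between two restarts is called a *drop*. Until Section 6.2 we study one drop, in units where the Lipschitz constant and the initial error are at most one.

Let $\kappa\ge1$ be a known bound on the distance to a minimizer, and put $m=n+1$. Let $Q\ge(C_0n\kappa)^2$ be a power of two, where $C_0$ is a sufficiently large absolute constant. Set

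$$\theta=\frac1{256\,m\log Q},\quad N=\left\lceil 50\left(\frac{\kappa}{\sqrt\theta}+\log Q\right)\right\rceil,\quad \sigma=Q^{-5},\quad h=Q^{-22},\quad \tau=Q^{-40}. \tag{2}$$

Then $m$, $\kappa$, $N$ and $1/\theta$ are at most $Q$. All constants implied by $O(\cdot)$ are absolute.

**Assumption 2.** *The following conditions hold:*

*(a) $f:\mathbb{R}^n\to\mathbb{R}$ is convex and $1$-Lipschitz, with a minimizer $x_*$ satisfying $\|x_*\|\le\kappa$;*

*(b) $|f(0)|\le\tau$ and $f(0)-f_*\le1$;*

*(c) each observed value $\hat f(x)$ is within $\tau$ of $f(x)$; and*

*(d) a first order call at $x$, if used, returns $p$ with $\|p\|\le2$ and $f(x')\ge f(x)+p\cdot(x'-x)-\tau$ whenever $\|x'-x\|\le1$.*

### 2.1 The Exact Motion

We first define an idealized process, which the algorithm imitates in finite precision.

A state is a pair $(z,v)\in\mathbb{R}^{2m}$. The position $z=(x,y)$ has horizontal part $x\in\mathbb{R}^n$ and height $y$. The velocity is $v=(u,v_m)$, and $e$ is the upward unit vector. Free flight and energy are given by

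$$\Phi_t(z,v)=\left(z+tv-\tfrac12t^2e,\ v-te\right),\qquad H(z,v)=y+\tfrac12\|v\|^2 .$$

The flow $\Phi_t$ preserves $H$ and Lebesgue measure, and commutes with translations of $z$. The height of the ball above the graph,

$$g(t)=y+tv_m-\tfrac12t^2-f(x+tu), \tag{3}$$

is concave in $t$ and tends to $-\infty$.

The upward unit normal to the graph is

$$\nu(x)=\frac{(-\nabla f(x),1)}{\sqrt{1+\|\nabla f(x)\|^2}},\qquad\text{so that}\qquad \nu(x)\cdot e\ge\frac1{\sqrt2}.$$

Where $f$ is not differentiable, the subgradient of least norm is used.

Perturbations $J_0,J_1,\dots$ are drawn uniformly from the cube

$$\mathcal C=(2m\sigma e,\,0)+[0,\sigma)^{2m}.$$

Each has norm at most $4Q^{-4}$ and increases $y-f(x)$ by at least $2\sigma$. Rebound speeds are $s_k=\sqrt{-2\theta\log\omega_k}$, where $\omega_k$ is uniform on $(0,1)$. Thus $s_k$ has density

$$(s/\theta)\,e^{-s^2/(2\theta)},\qquad s>0. \tag{4}$$

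All draws are independent. Starting from $Y_{-1}=0$, bounce $k$ has three parts.

- *Launch.* Set $W_k=Y_{k-1}+J_k$. At this state $g(0)\ge\sigma$.
- *Impact.* Let $t_k$ be the positive zero of $g$, and set $X_k=\Phi_{t_k}(W_k)=(z_k,v_k)$. Write $z_k=(x_k,f(x_k))$ and $\nu_k=\nu(x_k)$.
- *Rebound.* Set
$$Y_k=\big(z_k,\ v_k-(v_k\cdot\nu_k)\nu_k+s_k\nu_k\big). \tag{5}$$

The flight lies above the supporting hyperplane at $z_k$. Its height above that hyperplane is concave, initially positive, and zero at impact. Hence $v_k\cdot\nu_k<0$, and the rebound adds to the velocity a multiple of $\nu_k$ greater than $s_k$.

Let $A_k$ be the event that

$$H(X_j)\le\tfrac18\quad\text{and}\quad Q^{-2}\le s_j\le1\qquad\text{for all } 0\le j<k.$$

This event is determined before $J_k$ is drawn.

**Proposition 3.** *On $A_k$, the speed is less than $2$ up to the end of flight $k$. Each of these flights lasts at most $4$ units of time, and $\|z\|\le9(k+1)$ throughout.*

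**Proof.** A rebound adds at most $1/2$ to $H$, and a perturbation adds $O(Q^{-4})$. So $H\le3/4$ throughout. Since $y\ge f_*\ge-1-\tau$ on and above the graph, we have $\|v\|^2<4$. In flight $v_m$ decreases at unit rate, so a flight lasts at most $4$ and has length at most $8$. □

### 2.2 Algorithm Details

Figure 1 states one drop. Computed quantities carry hats. Launch and rebound states lie on the grid $\tau\mathbb{Z}^{2m}$.

> 1. **Initialize:** Set $\hat Y_{-1}=0$, and record $0$ as the best point.
> 2. **For** $k=0,\dots,N-1$ **do**
>
>    (a) **Perturbation:** Draw $\hat J_k$ uniformly from the grid points of $\mathcal C$, and set $\hat W_k=\hat Y_{k-1}+\hat J_k$. If the speed exceeds $3$, go to Step 3.
>
>    (b) **Pattern move:** Bisect $[0,4]$ down to length $\tau$. Keep the upper half exactly when (3), computed from $\hat W_k$ and $\hat f$, is positive at the midpoint. With $\hat t$ the final left endpoint, set $\hat X_k=\Phi_{\hat t}(\hat W_k)=(\hat z,\hat v)$. Let $\hat x$ be the horizontal part of $\hat z$. Record $\hat x$ as the best point if its observed value is lower than that of the current one.
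>
>    (c) **Exploratory phase:** Set $p_i=(\hat f(\hat x+he_i)-\hat f(\hat x))/h$ for $i=1,\dots,n$, or obtain $p$ from one first order call at $\hat x$. Set $\hat\nu=(-p,1)/\sqrt{1+\|p\|^2}$.
>
>    (d) **Rebound:** Draw $\hat\omega$ uniformly from $\{\tau,2\tau,\dots,1\}$, and let $\hat s=\sqrt{-2\theta\log\hat\omega}$. Let $\hat Y_k$ be a grid point within $2\tau$, in each coordinate, of $(\hat z,\ \hat v-(\hat v\cdot\hat\nu)\hat\nu+\hat s\hat\nu)$.
> 3. **Return** the best point.

Figure 1: One drop of the bouncing ball algorithm. Here $e_i$ is the $i$th coordinate vector.

A bounce uses $O(\log Q)$ values in Step 2(b). It then uses either $n$ more values or one first order call. The speed test keeps every stored number of size $O(Q)$, whatever the random draws. All arithmetic can be done to $O(\log Q)$ binary places, so a drop uses $O(n\log Q)$ bits.

Assumption 2 is in force until Section 6.2.

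## 3 Exploratory Phase

Coordinate differences can be misleading near a kink. The perturbations make such impacts unlikely. Define

$$S(x)=\sum_{i=1}^n\big[f(x+he_i)+f(x-he_i)-2f(x)\big]\ge0,$$

and call $x$ *flat* if $f$ is differentiable at $x$ and $S(x)\le Q^{-9}h$.

**Proposition 4.**

*(a) On $A_k$, $f$ is almost surely differentiable at $x_k$. Moreover, $\Pr(A_k\text{ holds and }x_k\text{ is not flat})\le64Q^{-2}$.*

*(b) If $x$ is flat and $\|\hat x-x\|\le\delta\le1/2$, then either choice of $p$ in Step 2(c) satisfies*
$$|p_i-\partial_if(x)|\le Q^{-9}+(3\delta+2\tau)/h,\qquad i=1,\dots,n.$$

**Proof.** Let $\phi$ be a $1$-Lipschitz function of one variable, and put $D(t)=\phi(t)-\phi(t-h)$. Then $|D|\le h$, and

$$\int_a^{a+\sigma}\big[D(t+h)-D(t)\big]dt=\int_{a+\sigma}^{a+\sigma+h}D-\int_a^{a+h}D\le2h^2 .$$

So the mean of $S$ over any coordinate cube of side $\sigma$ is at most $2nh^2/\sigma$. Let $B$ be the set of points that are not flat. Since $f$ is differentiable almost everywhere, Markov's inequality shows that $B$ fills at most a fraction $2nhQ^9/\sigma$ of any such cube.

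Condition on a history in $A_k$ and on the velocity $v$ of $W_k$. The launch position $(x,y)$ is then uniform on a cube of side $\sigma$. For fixed $x$, the height $y$ is recovered from the flight time $t\in[0,4]$ by

$$y=f(x+tu)-tv_m+\tfrac12t^2 .$$

The right side is $8$-Lipschitz in $t$. The heights leading to an impact over $B$ therefore have measure at most $8\,|\{t\in[0,4]:x+tu\in B\}|$. By Fubini's theorem, the conditional probability that $x_k\in B$ is at most

$$\frac8\sigma\int_0^4\Pr(x+tu\in B)\,dt\le\frac{64nhQ^9}{\sigma^2}\le64Q^{-2}.$$

The same argument with a null set in place of $B$ gives probability zero. This proves (a).

For (b), the numbers $f(x\pm he_i)-f(x)\mp h\,\partial_if(x)$ are nonnegative and sum to $S(x)$. Each is therefore at most $Q^{-9}h$. The computed difference quotient is within $(2\delta+2\tau)/h$ of the exact quotient at $x$, which settles the first choice of $p$. For a first order call, Assumption 2(d) gives

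$$f(x\pm he_i)\ge f(x)\pm hp_i-3\delta-\tau .$$

Comparing this with the upper bound just obtained finishes the proof. □

## 4 Sinking Lid

The lid for a drop is the energy level $1/8$. It is never enforced by rejecting a step. We show that the ball stays below it with high probability.

This is the main point of the analysis. A single rebound can add energy of order $\theta$. Adding these gains over $N$ bounces would require $\theta=O(1/N)$, and (2) would then give $N$ of order $\kappa^2$, which is the subgradient bound. The next two propositions show that $\theta$ of order $1/(n\log Q)$ is already small enough.

Consider the states $((x,f(x)),v)$ at which $f$ is differentiable. Let $\Sigma^+$ contain those with $v\cdot\nu(x)>0$, and $\Sigma^-$ those with $v\cdot\nu(x)<0$. On both sets define the flux measure $\mu$ and a weighted version $\pi$ by

$$d\mu=|v_m-u\cdot\nabla f(x)|\,dx\,dv,\qquad d\pi=e^{-H/\theta}d\mu .$$

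By concavity of (3), a complete flight curve $\{\Phi_t(W):t\in\mathbb{R}\}$ meets each of $\Sigma^+$ and $\Sigma^-$ at most once. For a Borel function $\psi\ge0$ on $\Sigma^-$, let $\bar\psi(W)$ be the value of $\psi$ where this curve meets $\Sigma^-$. If they do not meet, let $\bar\psi(W)=0$.

The following is a form of the classical invariance of flux in billiards.

**Proposition 5.** *For every such $\psi$ and every $\xi\in\mathbb{R}^m$,*

$$\int_{\Sigma^+}\bar\psi\big(Y+(\xi,0)\big)\,d\mu(Y)\ \le\ \int_{\{0<v_m<1\}}\bar\psi(W)\,dW\ =\ \int_{\Sigma^-}\psi\,d\mu . \tag{6}$$

**Proof.** We use the area formula [8]: if a locally Lipschitz map $\Psi:\mathbb{R}^{2m}\to\mathbb{R}^{2m}$ is injective on a Borel set $E$, then $\int_E(\phi\circ\Psi)|\det D\Psi|=\int_{\Psi(E)}\phi$ for all Borel $\phi\ge0$.

Take $\Psi(x,v,t)=\Phi_t((x,f(x)),v)$. This map is injective on each of $\Sigma^\pm\times\mathbb{R}$. Since the flow preserves volume, the absolute Jacobian equals its value at $t=0$, which is $|v_m-u\cdot\nabla f(x)|$.

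Let $\phi(W)=\bar\psi(W+(\xi,0))\mathbf 1_{\{0<v_m<1\}}$. The first factor is constant along each flight curve, and each curve spends exactly unit time in $\{0<v_m<1\}$. Hence

$$\int_{\Sigma^\pm}\bar\psi\big(Y+(\xi,0)\big)\,d\mu(Y)=\int_{\Psi(\Sigma^\pm\times\mathbb{R})}\phi .$$

For $\Sigma^+$, enlarge the domain on the right to $\mathbb{R}^{2m}$ and translate by $(\xi,0)$. This gives the inequality in (6). For $\Sigma^-$ take $\xi=0$. Then $\phi$ vanishes outside $\Psi(\Sigma^-\times\mathbb{R})$, which gives the equality. □

**Proposition 6.** $\Pr(A_N)\ge1-O(Q^{-2})$.

**Proof.** We first show by induction that, for every Borel $\psi\ge0$,

$$\mathbb E\big[\psi(X_k)\mathbf 1_{A_k}\big]\le M_k\int_{\Sigma^-}\psi\,d\pi, \tag{7}$$

where $M_0=Q^{10m}e^{1/(16\theta)}$ and $M_{k+1}=(1+O(Q^{-2}))M_k$. On $A_k$, Proposition 4(a) shows that almost surely $X_k\in\Sigma^-$ and $\psi(X_k)=\bar\psi(W_k)$.

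The state $W_0$ has density $Q^{10m}$ on $\mathcal C$. Almost everywhere on $\mathcal C$ we have $H\le1/16$ and $0<v_m<1$. Since $H$ is constant in flight, the equality in (6), applied to $\psi e^{-H/\theta}$, gives (7) for $k=0$.

Assume (7) holds for $k$. At fixed $x$, write $v=v_T+a\nu(x)$ with $v_T$ tangent to the graph. Then $\pi$ is the product of a measure in $(x,v_T)$ and the measure $|a|e^{-a^2/(2\theta)}da$. By (4), replacing $a<0$ with $s_k$ carries $\pi$ on $\Sigma^-$ exactly to $\pi$ on $\Sigma^+$. So the law of $Y_k$, restricted to $A_k$, is at most $M_k\pi$.

On $A_{k+1}$ the state $Y_k$ lies in

$$\Gamma=\{Y\in\Sigma^+:\ \|v\|\le2,\ v\cdot\nu\ge Q^{-2}\}.$$

Therefore

$$\mathbb E\big[\psi(X_{k+1})\mathbf 1_{A_{k+1}}\big]\le M_k\sup_{J\in\mathcal C}\int_\Gamma\bar\psi(Y+J)\,e^{-H(Y)/\theta}d\mu(Y).$$

Fix $J=(\xi,\zeta)$, and recall that $\|J\|\le4Q^{-4}$. On $\Gamma$, replacing $H(Y)$ by $H(Y+J)$ changes the exponential by a factor $1+O(Q^{-3})$. The substitution $Y'=Y+(0,\zeta)$ maps $\Gamma$ into $\Sigma^+$. It changes the density of $\mu$ by the factor

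$$\frac{v\cdot\nu}{(v+\zeta)\cdot\nu}=1+O(Q^{-2}).$$

What remains is at most the left side of (6) for the function $\psi e^{-H/\theta}$. This proves (7) for $k+1$.

Since $N\le Q$, we have $M_k\le2M_0$ for $k<N$. On $A_k$, Proposition 3 confines $X_k$ to the set where $\|x\|\le9Q$ and $\|v\|\le2$. This set has $\mu$-measure at most $3(18Q)^n4^m\le Q^{2m}$. So (7) gives

$$\Pr\big(A_k\text{ and }H(X_k)>\tfrac18\big)\le2M_0\,Q^{2m}e^{-1/(8\theta)}=2Q^{12m}e^{-1/(16\theta)}=2Q^{-4m}.$$

Also $\Pr(s_k<Q^{-2})\le Q^{-4}/(2\theta)\le Q^{-3}$ and $\Pr(s_k>1)=e^{-1/(2\theta)}\le Q^{-3}$. Summing these bounds over $k<N$ completes the proof. □

## 5 Pattern Move

Concavity of (3) lets bisection cover a whole flight, however many kinks lie beneath it.

**Proposition 7.** *Suppose $A_k$ holds and $\hat W_k$ is within $\tau$ of $W_k$ in each coordinate. Then $\|\hat X_k-X_k\|=O(Q^{-34})$.*

**Proof.** Let $g$ be the function (3) for $W_k$. It is concave, with $g(0)\ge\sigma$, $g(t_k)=0$ and $t_k\le4$. So for $t\ge0$ it has the sign of $t_k-t$, and $|g(t)|\ge\sigma|t-t_k|/4$.

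On $[0,4]$ the computed value of (3) differs from $g$ by $O(Q\tau)$. A bisection decision is therefore correct unless the midpoint is within $O(Q\tau/\sigma)$ of $t_k$. Hence $|\hat t-t_k|=O(Q\tau/\sigma)=O(Q^{-34})$. For bounded times and speeds, $\Phi_t(W)$ is $O(1)$-Lipschitz in $(t,W)$, and the result follows. □

### 5.1 The Gain from Momentum

The next proof compares two estimates of the total flight time. The rebounds keep the ball aloft for a time of order at least $N\sqrt\theta$. A ball that stays high accelerates towards a minimizer, and can do so only for a time of order $\kappa$.

**Proposition 8.** *With probability $1-O(1/Q)$, the origin or one of the first $N$ impact points has value at most $f_*+5/6$.*

**Proof.** We have $\Pr(s_k\ge\sqrt\theta)=e^{-1/2}>0.6$. By Hoeffding's inequality, at least half of $s_0,\dots,s_{N-1}$ are this large, except with probability $e^{-N/50}\le1/Q$. Assume this, and assume $A_N$. Let $T=t_0+\dots+t_{N-1}\le4Q$.

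Between $W_0$ and $W_N$, gravity reduces $v_m$ by $T$. Rebound $k$ increases it by at least $s_k/\sqrt2$, and the perturbations do not decrease it. It starts nonnegative and ends below $2$. Hence

$$T\ge\frac{N\sqrt\theta}{2\sqrt2}-2\ge15\kappa. \tag{8}$$

Suppose the origin and all $N$ impact points have values above $f_*+5/6$. Height is concave during each flight, and each perturbation raises the ball. So $y-f_*\ge5/6-\tau$ throughout.

Put $z_*=(x_*,f_*)$, and define

$$V=\tfrac12\|z-z_*\|^2,\qquad I=(z-z_*)\cdot v .$$

During a flight $\dot V=I$ and $H\le1/8$. Therefore

$$\dot I=\|v\|^2-(y-f_*)=2(H-f_*)-3(y-f_*)\le\tfrac94-\tfrac52+5\tau\le-\tfrac15 .$$

A rebound leaves $V$ unchanged. It cannot increase $I$, because convexity gives $(z_k-z_*)\cdot\nu_k\le0$.

By Proposition 3, $\|z-z_*\|=O(Q)$. Each perturbation thus changes $V$ and $I$ by $O(Q^{-3})$, and all of them together by $O(Q^{-2})$. Before the first perturbation, $I=0$ and $V\le\kappa^2+O(\tau)$. It follows that $I\le O(Q^{-2})-t/5$ at time $t$, and so

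$$0\le V(T)\le\kappa^2+O(1/Q)-T^2/10 .$$

This gives $T<4\kappa$, contradicting (8). □

## 6 Convergence

### 6.1 A Single Drop

Rounding errors in a bouncing trajectory can grow exponentially with the number of impacts. We avoid this by coupling the algorithm to the exact motion, so that each perturbation absorbs the error of the preceding bounce.

**Theorem 9.** *Let Assumption 2 hold. With probability at least $1-Q^{-1/2}$, the algorithm in Figure 1 returns a point with value at most $f_*+7/8$. It makes $O(\sqrt n\,\kappa\log Q)$ bounces and uses $O(n\log Q)$ bits.*

**Proof.** The costs follow from (2) and Section 2.2.

Let $\lfloor\cdot\rfloor$ denote rounding down to the grid. We generate the algorithm's random draws from those of the exact motion. At bounce $k$, let $\hat\omega$ be $\omega_k$ rounded up to a multiple of $\tau$. Put $d_k=Y_{k-1}-\hat Y_{k-1}$. Let $J_k'$ be $J_k+d_k$, reduced modulo $\sigma$ in each coordinate so that it lies in $\mathcal C$. Set $\hat J_k=\lfloor J_k'\rfloor$.

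The vector $d_k$ is determined before $J_k$ is drawn. So $J_k'$ is uniform on $\mathcal C$ given the past, and the algorithm's draws have the correct law.

Call bounce $k$ *matched* if no reduction modulo $\sigma$ was needed. In that case

$$\hat W_k=\lfloor\hat Y_{k-1}+J_k+d_k\rfloor=\lfloor W_k\rfloor .$$

Bounce $0$ is matched. Given the past, bounce $k$ is unmatched with probability at most $2m\|d_k\|/\sigma$.

Let $\mathcal E$ be the event that $A_N$ holds, the conclusion of Proposition 8 holds, and for every $k<N$ the point $x_k$ is flat and $\omega_k\ge Q^{-2}$. Propositions 4, 6 and 8 give $\Pr(\mathcal E)=1-O(1/Q)$.

Suppose $\mathcal E$ holds and bounce $k$ is matched. Then the speed test is passed, and Proposition 7 gives $\|\hat X_k-X_k\|=O(Q^{-34})$. Proposition 4(b) gives

$$\|\hat\nu-\nu_k\|\le\|p-\nabla f(x_k)\|=O(Q^{-8}).$$

Also $|\log\hat\omega-\log\omega_k|\le Q^2\tau$, so $|\hat s-s_k|\le\sqrt{2\theta Q^2\tau}\le Q^{-19}$. By (5), $\|d_{k+1}\|\le CQ^{-8}$ for an absolute constant $C$.

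For each $k$, the probability that $\|d_k\|\le CQ^{-8}$ and bounce $k$ is unmatched is $O(Q^{-2})$. Hence, with probability $1-O(1/Q)$, the event $\mathcal E$ holds and all $N$ bounces are matched. The returned point then has value at most

$$f_*+\tfrac56+O(Q^{-34})+2\tau\le f_*+\tfrac78 .$$

For $C_0$ large enough, the failure probability is at most $Q^{-1/2}$. □

### 6.2 Lipschitz Convex Result

We now return to problem (1). Let $\mathcal X_*$ be its set of minimizers.

**Theorem 10.** *Let $f$ be convex and $G$-Lipschitz on the ball in (1), and let $K=GR/\epsilon$. There is a linear storage method which, with probability at least $1-\beta$, returns a point of the ball with value at most $f_*+\epsilon$. It calls $f$ only on the ball, and uses either*

$$O(\sqrt n\,KL^2)\ \text{ first order calls,}\qquad\text{or}\qquad O\big(\sqrt n\,KL(n+L)\big)\ \text{ value calls.}$$

*The same bounds hold with the following values of $K$ if the stated growth condition holds on the ball, with $\alpha>0$ known:*

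*(a) $K=G/\sqrt{\alpha\epsilon}+\log(GR/\epsilon)$, if $f(x)-f_*\ge\alpha\operatorname{dist}(x,\mathcal X_*)^2$;*

*(b) $K=(1+G/\alpha)\log(GR/\epsilon)$, if $f(x)-f_*\ge\alpha\operatorname{dist}(x,\mathcal X_*)$.*

**Proof.** Normalize so that $G=R=1$, the ball is centered at the origin, and $f(0)=0$. We first extend $f$ to $\mathbb{R}^n$. With $\lambda(x)=\max\{1,\|x\|\}$, put

$$F(x)=\lambda(x)\big[f(x/\lambda(x))+2\big]-2 .$$

Let $a$ be in the ball, and let $p$ be a subgradient there with $\|p\|\le1$. Then $c(a,p)=f(a)+2-a\cdot p$ lies in $[0,2]$. The subgradient inequality gives

$$F(x)=\max_{a,p}\big[p\cdot x+c(a,p)\lambda(x)\big]-2, \tag{9}$$

with the maximum attained at $a=x/\lambda(x)$. So $F$ is convex and $3$-Lipschitz. For this $a$ we also have

$$F(x)=f(a)+(\lambda(x)-1)(f(a)+2)\ge f(a)+\|x-a\|. \tag{10}$$

Thus $F$ has minimum $f_*$, attained on $\mathcal X_*$.

One call to $f$ at a rounded point $a'$ of the ball gives a term of (9) within $2\lambda(x)\|a-a'\|$ of $F(x)$. A subgradient of that term at $x$ satisfies the subgradient inequality for $F$ up to the same error. So one call to $f$ simulates one call to $F$ to the required precision.

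Let $Q$ be the least power of two above $(24C_0n/(\epsilon\beta))^2$, so that $\log Q=O(L)$. Put $\Delta_j=(7/8)^j$ and $x^{(0)}=0$. Then $F(x^{(0)})-f_*\le\Delta_0$.

Suppose $F(x^{(j)})-f_*\le\Delta_j$ and $\Delta_j>\epsilon/2$. Let $D_j\le2$ bound the distance to $\mathcal X_*$ from any point of the ball with error at most $\Delta_j$. By (10), $x^{(j)}$ is within $\Delta_j+D_j$ of $\mathcal X_*$. Therefore the function

$$x\mapsto\frac{F(x^{(j)}+\Delta_jx/4)-\hat F(x^{(j)})}{\Delta_j}$$

satisfies Assumption 2, using $O(L)$ binary places, with

$$\kappa_j=4(1+D_j/\Delta_j)\le24/\epsilon .$$

Apply one drop to it. In the original units the lid is at $\hat F(x^{(j)})+\Delta_j/8$. By Theorem 9, the resulting point $x^{(j+1)}$ has error at most $\Delta_{j+1}$, except with probability $Q^{-1/2}$.

Stop when $\Delta_j\le\epsilon/2$, and return $x^{(j)}/\lambda(x^{(j)})$, rounded within the ball. There are at most $1+8\log(2/\epsilon)\le24/\epsilon$ drops, so all succeed with probability at least $1-\beta$. In that case (10) shows that the returned point has the required accuracy. The coordinates of $x^{(j)}$ are dyadic numbers with $O(j+\log Q)=O(L)$ bits, so the storage is linear.

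The total number of bounces is $O(\sqrt n\,L\sum_j\kappa_j)$. Take $D_j=2$ in general, $D_j=\min\{2,\sqrt{\Delta_j/\alpha}\}$ in case (a), and $D_j=\min\{2,\Delta_j/\alpha\}$ in case (b). In each case $\sum_j\kappa_j=O(K)$ once the units are restored. The cost of a bounce was given in Section 2.2. □

Cases (a) and (b) should be compared with the restarted subgradient bounds $O(G^2/(\alpha\epsilon))$ and $O((G/\alpha)^2\log(GR/\epsilon))$; see [21].

### 6.3 Discontinuous and Nonconvex Results

The setting of [16] allows $f=+\infty$ at infeasible points. For convex $f$ this can be handled by the radial transformation of Renegar [15] and Grimmer [10]. No Lipschitz condition or description of the constraints is needed.

**Corollary 11.** *Let $f:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$ be convex, with a minimizer $x_*$ of norm at most $R$. Suppose that $f\le c_0$ on the ball of radius $r\le R$ about the origin, and that $f_*\ge c_0-M$, where $r$, $R$, $c_0$ and $M$ are known. For $0<\epsilon\le M$ put $K=RM/(r\epsilon)$ and $L=\log(2nK/\beta)$. Then a point with value at most $f_*+\epsilon$ can be found with probability at least $1-\beta$, using $O(nL)$ bits and $O(\sqrt n\,KL^2(n+L))$ tests of the form "is $f(x)\le c$?".*

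**Proof.** Let $\phi=(f-c_0)/M-1$, whose minimum $\phi_*$ lies in $[-2,-1]$. Define

$$F(w)=\inf\{\lambda>0:\ \phi(w/\lambda)\le-1/\lambda\}.$$

This is the gauge of the epigraph of $\phi$, evaluated at $(w,-1)$. That epigraph is convex and contains $\{\|x\|\le r\}\times[-1,\infty)$. Hence $F$ is convex and $(1/r)$-Lipschitz, and $F(w)\le R/r$ when $\|w\|\le R$.

The test in the definition holds for $\lambda>F(w)$ and fails for $\lambda<F(w)$. So bisection provides a value call to $F$ with $O(L)$ tests. The minimum of $F$ is $F_*=1/|\phi_*|\in[1/2,1]$, attained at $F_*x_*$.

Apply Theorem 10 to $F$ with accuracy $\epsilon/(8M)$, and let $w$ be the output. One more bisection gives $\lambda$ with $F(w)<\lambda\le F_*+\epsilon/(4M)$. Then

$$\phi(w/\lambda)-\phi_*\le\frac1{F_*}-\frac1\lambda\le4(\lambda-F_*)\le\frac\epsilon M ,$$

so $w/\lambda$ is the required point. □

A function is *$\rho$-weakly convex* if adding $\frac\rho2\|x\|^2$ makes it convex. Examples include sums $\sum_i|f_i|$, the form tested in [16], when each $f_i$ has a Lipschitz gradient. Let $P(x)$ minimize $f_x(w)=f(w)+\rho\|w-x\|^2$. As usual, $x$ is called *$\epsilon$-stationary* if $2\rho\|x-P(x)\|\le\epsilon$.

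The proximally guided subgradient method [6] needs order $\epsilon^{-4}$ calls to find such a point. Replacing its inner solver by the bouncing ball gives order $\sqrt n\,\epsilon^{-3}$, up to logarithms.

**Corollary 12.** *Let $f:\mathbb{R}^n\to\mathbb{R}$ be $G$-Lipschitz and $\rho$-weakly convex, with $f(0)-\inf f\le M$, where $G$, $\rho>0$ and $M$ are known. For $0<\epsilon\le G$ put $K=(G/\epsilon)(1+\rho M/\epsilon^2)$ and $L=\log(2nK/\beta)$. Then an $\epsilon$-stationary point can be found with probability at least $1-\beta$, using $O(nL)$ bits and the numbers of calls stated in Theorem 10.*

**Proof.** Put $\eta=\epsilon^2/(32\rho)$, and start at the origin. At the current point $x$, consider the ball of radius $G/\rho$ about $x$. It contains $P(x)$. On it $f_x$ is convex and $3G$-Lipschitz, and has quadratic growth with $\alpha=\rho/2$.

Use Theorem 10(a) to find $x^+$ with $f_x(x^+)\le\min f_x+\eta$, allowing failure probability $\beta/(1+M/\eta)$. This takes $O(\sqrt n\,LG/\epsilon)$ bounces. Measure $f(x)-f_x(x^+)$ to within $\eta$.

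If the measurement exceeds $2\eta$, move to $x^+$. This reduces $f$ by more than $\eta$, so it happens at most $M/\eta$ times. Otherwise stop. In that case

$$\tfrac\rho2\|x-P(x)\|^2\le f(x)-\min f_x\le4\eta ,$$

so $x$ is $\epsilon$-stationary. The iterates can be kept on one grid with $O(L)$ bits per coordinate. □

## 7 Discussion

Table 1 compares the bounds for (1) with $G=R=1$.

Table 1: Storage and numbers of calls, with logarithmic factors omitted.

| Method | Storage | First order calls | Value calls only |
|---|---|---|---|
| Subgradient, random search [17] | $n$ | $1/\epsilon^2$ | $n/\epsilon^2$ |
| Cutting plane [13] | $n^2$ | $n$ | $n^2$ |
| Bouncing ball (Theorem 10) | $n$ | $\sqrt n/\epsilon$ | $n^{3/2}/\epsilon$ |

In each of the last two columns the new bound is the geometric mean of the other two, while the storage stays linear.

When $n$ is at least of order $1/\epsilon^2$, every randomized method needs $\Omega(1/\epsilon^2)$ first order calls, whatever its storage [3]. So the subgradient bound cannot be improved in that range. Taking $\epsilon$ of order $n^{-1/2}$ also shows that $\sqrt n$ cannot be replaced by a smaller power of $n$ in a bound proportional to $1/\epsilon$. For $\epsilon\le n^{-1/2}$ and fixed $\beta$, the method uses $O(n\log(1/\epsilon))$ bits, which is the least possible order [20].

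There is no conflict with the lower bound in [1]. The answers of a separation oracle need not be the normals of one fixed surface that the method can locate. Proposition 5 depends on having such a surface.

Some limitations should be noted. The theorems concern the method of Section 2, and give no rate for the hybrid algorithm in [16]. The constants in (2) were chosen to simplify the proofs, and no numerical performance is claimed. We do not know whether a deterministic linear storage method can match Theorem 10. We also do not know whether the power of $1/\epsilon$ can be reduced below one at polynomial cost in $n$.

## 8 Conclusion

Momentum with uphill steps gives a provable gain on nonsmooth convex problems. A ball bouncing on the graph of a Lipschitz convex function, with its normal speed redrawn at each impact, reaches accuracy $\epsilon$ with high probability in $\tilde O(\sqrt n\,GR/\epsilon)$ bounces. Each bounce needs one bisection and one sweep of the coordinate directions, or one subgradient in place of the sweep. The whole computation fits in linear storage. The quadratic dependence of the subgradient method on $1/\epsilon$ is therefore not forced by its small memory.
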